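\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\nA}[1]{\|#1\|_{\mathbf{A}}}
\newcommand{\done}{\hfill$\Box$\medskip}
\title{Nearly optimal error bounds for the extended vertical LCP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Wu and Wang bounded the error of the extended vertical LCP under the row $\mathcal W$-property with a constant that depends only on the matrices. We show that their constant is the best one for the worst source term, and that it equals the constant of Zhang, Chen and Xiu, which answers their question. For a given source term, however, it can be too large by an arbitrary factor. Our main result is a global error bound whose constant is, for \emph{every} source term, at most $12\gamma+6$ times the best possible one. Here $\gamma$ is a handicap-type parameter of the matrices, which is finite under the row $\mathcal W$-property and in some cases beyond it. The constant is obtained by solving polynomially many problems in which one equation is shifted. Unless $\mathrm P=\mathrm{NP}$, no such method achieves the factor $\gamma/100$. For the positive definite LCP with the residual in the $1$-norm, the best constant is thereby approximated within a factor $18$ in polynomial time, while the earlier constant is NP-hard to approximate within an exponential factor.
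\end{abstract}

\section{Introduction}

Let $\A=(A_0,\ldots,A_k)$ and $\q=(q_0,\ldots,q_k)$, where $k\ge1$, $A_j\in\R^{n\times n}$ and $q_j\in\R^n$. The extended vertical linear complementarity problem EVLCP$(\A,\q)$ is the equation
\begin{equation}\label{eq:r}
r(x):=\min\{A_0x+q_0,\ldots,A_kx+q_k\}=0,
\end{equation}
with the minimum taken in each component. The choice $A_0=I$, $q_0=0$ gives the vertical LCP of Cottle and Dantzig \cite{CD}, and with $k=1$ it gives the standard LCP.

A global error bound at a solution $x^*$ is an inequality
\begin{equation}\label{eq:eb}
\|x-x^*\|\le\tau\|r(x)\|\quad\mbox{for all }x\in\R^n.
\end{equation}
The two norms may differ. We write $\tau(\A,\q)$ for the smallest valid constant, and set it to $\infty$ if there is none.

For the LCP with a $P$-matrix $M$, Mathias and Pang \cite{MP} derived a constant from the products $z_i(Mz)_i$. Chen and Xiang \cite{CX} improved it to $\max_D\|(I-D+DM)^{-1}\|$, where $D$ is diagonal with entries in $[0,1]$. Under the row $\mathcal W$-property, Zhang, Chen and Xiu \cite{ZCX} obtained for the EVLCP the constant
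\[
\alpha(\A)=\max_{\A'}\ \max_{j<l}\ \max_D\|((I-D)A'_j+DA'_l)^{-1}\|.
\]
Here $\A'$ runs over the row rearrangements of $\A$, in which for each $i$ the $i$th rows of the blocks are permuted. The main theorem of Wu and Wang \cite[Theorem 3.1]{WW} states that (\ref{eq:eb}) holds with
\begin{equation}\label{eq:kappa}
\kappa(\A)=\max\|(D_0A_0+\cdots+D_kA_k)^{-1}\|,
\end{equation}
the maximum being over nonnegative diagonal $D_j$ with $\sum_jD_j=I$. They asked for a proof that $\kappa(\A)=\alpha(\A)$.

Constants of this kind have since been given for perturbed problems \cite{WLW} and for the horizontal problem \cite{LW}. For $k=1$ the maximum in (\ref{eq:kappa}) is known to be attained at a vertex: see Zamani and Hlad\'{\i}k \cite{ZH} for absolute value equations, and Dussault and Gilbert \cite{DG} for the $\infty$-norm. Hardness results for such constants appear in \cite{ZH,LLY}.

The constants $\alpha(\A)$ and $\kappa(\A)$ ignore $\q$. We will see that $\kappa(\A)=\max_\q\tau(\A,\q)$, so any better constant has to use the source term. The loss from ignoring it is unbounded already for $n=2$ and $k=1$. This leads us to ask how closely $\tau(\A,\q)$ itself can be estimated.

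Our answer uses only the points $x^{i,s}$ that solve $r(x)=se_i$, where $e_i$ is a unit vector. Measure the error by $\nA z=\max_j\|A_jz\|_\infty$ and the residual by a $p$-norm, and let $\beta(\A,\q)$ be the supremum of $\nA{x^{i,s}-x^*}/|s|$ over all $i$ and all $s=\pm2^m$, $m\in\mathbb Z$. Theorem \ref{th:main} states that, for every $\q$,
\begin{equation}\label{eq:intro}
\beta(\A,\q)\le\tau(\A,\q)\le(12\gamma+6)\,\beta(\A,\q).
\end{equation}
The parameter $\gamma$, defined in (\ref{eq:H}), is a variant of the handicap of Kojima et al.\ \cite{KMNY}. It is finite under the row $\mathcal W$-property. For $p=1$ one can take $\gamma=1$ for every positive semidefinite LCP, however ill-conditioned. We know of no earlier error bound for the EVLCP or the LCP that comes with such a guarantee relative to $\tau(\A,\q)$.

Section 2 determines $\kappa(\A)$ and the cost of approximating it. Section 3 proves (\ref{eq:intro}) and a version that needs no exact solution, shows how to compute $\beta$, and proves that the order of the factor is optimal. Section 4 contains examples, and Section 5 concludes.

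We use the following notation and facts. Let $e=(1,\ldots,1)^T$, $v_+=\max\{v,0\}$ and $v_-=(-v)_+$. Positive (semi)definite matrices need not be symmetric. Put
\[
\underline a_i(z)=\min_j(A_jz)_i,\qquad \overline a_i(z)=\max_j(A_jz)_i,\qquad \pi_i(z)=\underline a_i(z)\,\overline a_i(z).
\]
Then $\A$ has the \emph{row $\mathcal W$-property} if $\max_i\pi_i(z)>0$ for all $z\ne0$. A matrix $\sum_jD_jA_j$ as in (\ref{eq:kappa}) is called a \emph{mixture}. It is a \emph{representative} if the $D_j$ have entries in $\{0,1\}$. The row $\mathcal W$-property is equivalent to the nonsingularity of all mixtures, and to the unique solvability of (\ref{eq:r}) for every $\q$ \cite{GS,SG}. Comparing the indices that attain the two minima gives
\begin{equation}\label{eq:mv}
\underline a_i(x-x')\le r_i(x)-r_i(x')\le\overline a_i(x-x').
\end{equation}
Thus $r(x)-r(x')=B(x-x')$ for some mixture $B$, which is the identity used in \cite{WW}. We always assume that the $A_j$ have no common nonzero null vector, so that $\nA\cdot$ is a norm.

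\section{Old error bound}

In this section $\A$ has the row $\mathcal W$-property. We first describe the errors that are possible when nothing is known about $\q$. The result is an analogue of Rohn's convex hull theorem for interval linear systems \cite{Rohn}.

Let $[\underline b,\overline b]\subset\R^n$ be a box. For $y\in\{\pm1\}^n$ put $Y=\mathrm{diag}(y)$, and let $b^y_i=\overline b_i$ if $y_i=1$ and $b^y_i=\underline b_i$ otherwise. Since $(YA_0,\ldots,YA_k)$ also has the row $\mathcal W$-property, there is a unique $z^y$ with
\begin{equation}\label{eq:zy}
\min_{0\le j\le k}Y(A_jz^y-b^y)=0.
\end{equation}

\begin{prop}\label{pr:hull}
The following three sets have the same convex hull:
\begin{enumerate}
\item[(a)] the errors $x-x^*$, over all $\q$ and $x$ with $r(x)\in[\underline b,\overline b]$;
\item[(b)] the vectors $B^{-1}b$, where $B$ is a mixture and $b\in[\underline b,\overline b]$;
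\item[(c)] the vectors $z^y$, $y\in\{\pm1\}^n$.
\end{enumerate}
\end{prop}
\textbf{Proof.} By (\ref{eq:mv}), the set (a) lies in (b). Each $z^y$ equals $R^{-1}b^y$ for a representative $R$. Let $\q$ be zero in the rows selected by $R$, and large and positive in all other rows. Then $x^*=0$ and $r(z^y)=b^y$. Hence (c) lies in (a).

It remains to show that, for a dense set of vectors $c$, the maximum of $c^Tz$ over (b) is attained in (c). Take $c$ such that $R^{-T}c$ has no zero entry for any representative $R$, and let $(B,b)$ maximize $c^TB^{-1}b$. As a function of one row of $B$, this expression is a quotient of two affine functions, by Cramer's rule. The denominator does not vanish on the polytope over which the row ranges, so the maximum is attained at a vertex. Treating the rows in turn, we may assume that $B$ is a representative.

Put $u=B^{-T}c$, $y=\mathrm{sign}(u)$ and $z=B^{-1}b$. Since $b$ maximizes $u^Tb$, we have $b=b^y$. Moving row $i$ of $B$ towards row $i$ of $A_j$ changes $c^TB^{-1}b$ at the rate $-u_i((A_jz)_i-b_i)$, which must be nonpositive. Thus $Y(A_jz-b^y)\ge0$ for all $j$. In each row equality holds for the index selected by $B$, so $z=z^y$. \done

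The next proposition answers the question in \cite{WW}.

\begin{prop}\label{pr:eq}
For any norms on the error and the residual,
\[
\kappa(\A)=\alpha(\A)=\max_{R}\|R^{-1}\|=\max_\q\tau(\A,\q),
\]
where $R$ runs over the representatives. If the residual is measured in the $\infty$-norm, this value equals $\max\{\|z^y\|:y_1=1\}$ for the box $[-e,e]$. It is then given by $2^{n-1}$ problems \emph{(\ref{eq:zy})}, for every $k$.
\end{prop}
\textbf{Proof.} Proposition \ref{pr:hull} with $\underline b=\overline b=b$ shows that $B^{-1}b$ is a convex combination of vectors $R^{-1}b$. Hence $\kappa(\A)=\max_R\|R^{-1}\|$. The matrices in the definition of $\alpha(\A)$ are mixtures, and they include each $R$ (take $A'_0=R$, $j=0$ and $D=0$). So $\alpha(\A)$ has the same value.

By (\ref{eq:mv}), $\tau(\A,\q)\le\kappa(\A)$. If $\q$ is $0$ in the rows selected by $R$ and $1$ elsewhere, then $x^*=0$ and $r(x)=Rx$ near $0$. For this $\q$ we get $\tau(\A,\q)\ge\|R^{-1}\|$. The last assertion follows from Proposition \ref{pr:hull}, because $z^{-y}=-z^y$ for the box $[-e,e]$. \done

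For comparison with Section 3, we record that $\kappa(\A)$ cannot be estimated efficiently even when the LCP is easy to solve.

\begin{prop}\label{pr:hard}
Fix a positive integer $c$, and use the norms $\nA\cdot$ and $\|\cdot\|_p$. It is NP-hard to approximate $\kappa(I,M)$ within a factor $2^{n^c}$ for rational positive definite $M$.
\end{prop}
\textbf{Proof.} Given $a\in\mathbb Z^n$, it is NP-complete to decide whether $a^Tz=0$ for some $z\in\{\pm1\}^n$; this is the partition problem \cite{GJ}. Let $\Pi$ be the cyclic shift matrix, and put
\[
G=\Pi(I+aa^T),\qquad h=\|G\|_\infty+1,\qquad \eta=(8n^2h^n2^{n^c})^{-1},
\]
\[
A_0=(1+\eta)G-I,\qquad A_1=(1+\eta)G+I.
\]
We have $\|Gz\|_2\ge\|z\|_2$, with equality exactly when $a^Tz=0$. Hence $(A_0z)^TA_1z>0$ for $z\neq0$, and $M=A_1A_0^{-1}$ is positive definite. The substitution $z'=A_0z$ gives $\kappa(I,M)=\kappa(\A)$. The representatives of $\A$ are the matrices $(1+\eta)G-Y$, and $\|z\|_\infty\le\nA z\le2h\|z\|_\infty$.

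If a partition $z$ exists, then $Gz=\Pi z=Yz$ for some $Y$. So $((1+\eta)G-Y)z=\eta Yz$, and $\kappa(\A)\ge1/(n\eta)=8nh^n2^{n^c}$.

Suppose that no partition exists. If $Gz=Yz$, then $a^Tz=0$ and $|\Pi z|=|z|$, which forces $z=0$. So every $G-Y$ is a nonsingular integer matrix, and Cramer's rule gives $\|(G-Y)^{-1}\|_\infty\le nh^{n-1}$. Since $\eta nh^n\le1/2$, adding $\eta G$ at most doubles this bound. Hence $\kappa(\A)\le4nh^n$. The two cases differ by more than the factor $2^{n^c}$. \done

\section{New error bound}

From now on the error is measured by $\nA\cdot$ and the residual by $\|\cdot\|_p$, with $1\le p\le\infty$. We no longer assume the row $\mathcal W$-property. Call a number $\gamma>0$ \emph{admissible} for $\A$ if
\begin{equation}\label{eq:H}
\|\pi(z)_-\|_\infty\le\gamma\,\|\pi(z)_+\|_p\quad\mbox{for all }z\in\R^n.
\end{equation}
For $\A=(I,M)$ we have $\pi_i(z)=z_i(Mz)_i$. The matrix $M$ belongs to the class $P_*(\chi)$ of \cite{KMNY} if $\|\pi(z)_-\|_1\le(1+4\chi)\|\pi(z)_+\|_1$ for all $z$. In particular, $P_*(0)$ consists of the positive semidefinite matrices.

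\begin{lemma}\label{le:gamma}
\begin{enumerate}
\item[(i)] If $\A$ has the row $\mathcal W$-property, an admissible $\gamma$ exists.
\item[(ii)] If $\A=(I,M)$ with $M\in P_*(\chi)$, then $(1+4\chi)n^{1-1/p}$ is admissible.
\item[(iii)] If $A_0^TA_0-\sum_{j}(A_j-A_0)^T(A_j-A_0)$ is positive semidefinite, then $2n^{1-1/p}$ is admissible.
\item[(iv)] If $A_0=I$ and $\|A_j-I\|_\infty\le\theta<1$ for all $j$, then $\A$ has the row $\mathcal W$-property and $1/(1-\theta)$ is admissible.
\end{enumerate}
\end{lemma}
\textbf{Proof.} On the sphere $\nA z=1$ we have $|\pi_i(z)|\le1$. In case (i) the function $\max_i\pi_i(z)$ has a positive minimum there, and the reciprocal of this minimum is admissible. Part (ii) follows from $\|v\|_1\le n^{1-1/p}\|v\|_p$.

For the other parts put $f_i=|(A_0z)_i|$ and $g_i=\max_j|((A_j-A_0)z)_i|$. The interval $[\underline a_i(z),\overline a_i(z)]$ contains $(A_0z)_i$ and lies within distance $g_i$ of it. Therefore
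\[
\pi_i(z)\ge f_i(f_i-g_i)\ \mbox{ if }f_i\ge g_i,\qquad \pi_i(z)\ge f_i^2-g_i^2\ \mbox{ if }f_i<g_i.
\]
In both cases $2\pi_i(z)_+-\pi_i(z)_-\ge f_i^2-g_i^2$. In (iii) the right-hand sides have a nonnegative sum, so $\|\pi(z)_-\|_1\le2\|\pi(z)_+\|_1$. In (iv) let $\|z\|_\infty=1$. Then all $g_i\le\theta$, so $\pi_i(z)\ge-1$ for all $i$, and $\pi_i(z)\ge1-\theta$ whenever $|z_i|=1$. \done

The next lemma locates a point by means of $2n$ test points. It combines the product estimate of Mathias and Pang \cite{MP} with the idea, familiar from the local boundedness of monotone operators \cite{Rock}, of controlling a map by its values at surrounding points.

\begin{lemma}\label{le:key}
Let $\gamma$ be admissible, let $x,x'\in\R^n$, and let $\rho\ge0$. Suppose that for every index $i$ and every sign $\sigma=\pm1$ there is a point $y$ with $\nA{y-x}\le\rho$ such that $d=r(y)-r(x')$ satisfies
\begin{equation}\label{eq:cone}
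\sigma d_i>0,\qquad \sigma d_i\ge2\gamma\|d-d_ie_i\|_p.
\end{equation}
Then $\nA{x'-x}\le3\rho$.
\end{lemma}
\textbf{Proof.} Put $\omega=\nA{x'-x}$. We may assume $\omega>\rho$. Choose $i$, $j$ and $\sigma$ with $\sigma(A_j(x'-x))_i=\omega$. Take the point $y$ that belongs to $(i,\sigma)$, and put $z=y-x'$. Then
\[
\nA z\le\omega+\rho,\qquad \sigma(A_jz)_i\le\rho-\omega<0.
\]
The interval $[\underline a_i(z),\overline a_i(z)]$ contains $(A_jz)_i$, and by (\ref{eq:mv}) it contains $d_i$. These two numbers have opposite signs, so
\[
\pi_i(z)\le-|d_i|(\omega-\rho)<0.
\]
Now let $l$ be an index with $\pi_l(z)>0$, so that $l\neq i$. The endpoints of $[\underline a_l(z),\overline a_l(z)]$ have the same sign. Since the interval contains $d_l$, the endpoint nearer to zero has modulus at most $|d_l|$. The other has modulus at most $\nA z$. Hence $\pi_l(z)\le|d_l|(\omega+\rho)$. By (\ref{eq:H}) and (\ref{eq:cone}),
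\[
|d_i|(\omega-\rho)\le\gamma\|d-d_ie_i\|_p(\omega+\rho)\le\tfrac12|d_i|(\omega+\rho).
\]
Dividing by $|d_i|$ gives $\omega\le3\rho$. \done

Let $x^*$ be a solution of (\ref{eq:r}). For each $i$ and each real $s\ne0$, let $x^{i,s}$ be a solution of
\begin{equation}\label{eq:shift}
r(x)=se_i.
\end{equation}
This is the EVLCP with the same matrices and the source terms $q_j-se_i$. Under the row $\mathcal W$-property all these points exist and are unique. In general we assume that they exist, and any choice is allowed. For $s>0$ put
\[
\rho(s)=\max_{i,\ \sigma=\pm1}\nA{x^{i,\sigma s}-x^*},\qquad
\beta(\A,\q)=\sup_{m\in\mathbb Z}2^{-m}\rho(2^m).
\]
The following is our main result.

\begin{theorem}\label{th:main}
Let $\gamma$ be admissible for $\A$, and let \emph{(\ref{eq:r})} and the equations \emph{(\ref{eq:shift})} be solvable. Then for every $t>0$,
\begin{equation}\label{eq:profile}
\rho(t)\le\sup\{\nA{x-x^*}:\|r(x)\|_p\le t\}\le3\rho((2\gamma+1)t).
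\end{equation}
A global error bound holds at $x^*$ if and only if $\beta(\A,\q)<\infty$. In that case
\begin{equation}\label{eq:main}
\nA{x-x^*}\le(12\gamma+6)\,\beta(\A,\q)\,\|r(x)\|_p\quad\mbox{for all }x\in\R^n,
\end{equation}
and the constant in \emph{(\ref{eq:main})} is at most $(12\gamma+6)\,\tau(\A,\q)$.
\end{theorem}
\textbf{Proof.} Since $\|r(x^{i,s})\|_p=|s|$, the first inequality in (\ref{eq:profile}) holds, and $\beta(\A,\q)\le\tau(\A,\q)$.

Let $\|r(x)\|_p\le t$ and $s\ge(2\gamma+1)t$. We apply Lemma \ref{le:key} with $(x^*,x)$ in place of $(x,x')$ and with the points $y=x^{i,\sigma s}$. Here $d=\sigma se_i-r(x)$, so
\[
\sigma d_i\ge s-t\ge2\gamma t>0,\qquad \|d-d_ie_i\|_p\le t.
\]
Thus (\ref{eq:cone}) holds, and $\nA{x-x^*}\le3\rho(s)$. The choice $s=(2\gamma+1)t$ proves (\ref{eq:profile}). If instead $s$ is the power of two with $(2\gamma+1)t\le s<2(2\gamma+1)t$, we obtain
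\[
\nA{x-x^*}\le3\beta(\A,\q)s\le(12\gamma+6)\beta(\A,\q)t.
\]
When $\beta(\A,\q)<\infty$, letting $t$ decrease to $\|r(x)\|_p$ gives (\ref{eq:main}). \done

\textbf{Remark 3.1} By Lemma \ref{le:gamma}(i), Theorem \ref{th:main} applies to every problem covered by \cite[Theorem 3.1]{WW}. For these problems
\[
\beta(\A,\q)\le\tau(\A,\q)\le\min\{\kappa(\A),\,(12\gamma+6)\beta(\A,\q)\}.
\]
The new constant is never larger than $(12\gamma+6)\kappa(\A)$, and for fixed $\gamma$ it can be smaller than $\kappa(\A)$ by an arbitrary factor. It can also be finite when the row $\mathcal W$-property fails. Example 4.2 shows both effects.

\medskip
\textbf{Remark 3.2} If $A_0$ is nonsingular, (\ref{eq:main}) bounds $\|x-x^*\|_\infty$ after multiplication by $\|A_0^{-1}\|_\infty$. The guarantee relative to the best constant in that norm is then multiplied by $\|A_0^{-1}\|_\infty\max_j\|A_j\|_\infty$. For a vertical LCP scaled so that all $\|A_j\|_\infty\le1$, the two norms coincide.

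\medskip
The definition of $\beta$ involves exact solutions. To verify a computed point, approximate solutions of $2n$ shifted problems are enough.

\begin{theorem}\label{th:ver}
Let $\gamma$ be admissible, let $x^*$ be a solution, and let $\|r(x)\|_p\le t$ with $t>0$. For each $i$ and $\sigma=\pm1$, let $y^{i,\sigma}$ be any point with
\[
\|r(y^{i,\sigma})-\sigma(2\gamma+1)t\,e_i\|_p\le t.
\]
Then
\[
\nA{x-x^*}\le3\max_{i,\sigma}\nA{y^{i,\sigma}-x}\le(6\gamma+9)\,\tau(\A,\q)\,t.
\]
\end{theorem}
\textbf{Proof.} The vector $d=r(y^{i,\sigma})$ satisfies $\sigma d_i\ge2\gamma t$ and $\|d-d_ie_i\|_p\le t$. Lemma \ref{le:key} with $x'=x^*$ gives the first inequality. The second follows from the triangle inequality through $x^*$, since $\|r(y^{i,\sigma})\|_p+\|r(x)\|_p\le(2\gamma+3)t$. \done

We turn to the cost of the constant. An algorithm \emph{approximates $\tau$ within a factor $F$} if it returns a number in $[\tau,F\tau]$. A \emph{solver call} returns the solution of EVLCP$(\A,\q')$ for a rational $\q'$ chosen by the algorithm. We use the result of \cite{KMNY} that a rational LCP with a $P_*(\chi)$ matrix can be solved in time polynomial in $\chi$ and the input length; see also \cite[Theorem 1.2]{MVV}.

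\begin{theorem}\label{th:alg}
Let $\A$ have the row $\mathcal W$-property, and let $\A$ and $\q$ be rational. Then $\beta(\A,\q)$ can be computed exactly in polynomial time with solver calls. Given an admissible $\gamma$, this approximates $\tau(\A,\q)$ within a factor $12\gamma+6$.

For an LCP with a $P$-matrix in $P_*(\chi)$, the total time is polynomial in $\chi$ and the input length. In particular, for a positive definite LCP, $\tau(\A,\q)$ can be approximated in polynomial time within a factor $18$ if $p=1$, and within a factor $18n$ for every $p$.
\end{theorem}
\textbf{Proof.} Fix $i$ and $\sigma$, and put $w(s)=x^{i,\sigma s}-x^*$ for $s>0$ and $w(0)=0$. A selection of one block in each row gives a representative $R$ and a vector $q_R$ of the corresponding entries of $\q$. The point $x(s)=R^{-1}(\sigma se_i-q_R)$ solves $r(x)=\sigma se_i$ exactly when
\[
A_jx(s)+q_j\ge\sigma se_i\quad\mbox{for all }j.
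\]
These inequalities define a closed interval of values $s\ge0$, possibly empty, on which $w$ is affine. The intervals of all selections cover $[0,\infty)$. By Cramer's rule, their finite endpoints are rational numbers whose lengths are bounded by a fixed polynomial in the input length \cite[Chapter 3]{Sch}. So we can compute a polynomially bounded integer $\ell$ such that all positive finite endpoints lie in $(2^{-\ell},2^\ell)$.

It follows that $w$ is linear on $[0,2^{-\ell}]$, and $\nA{w(s)}/s$ is constant for $0<s\le2^{-\ell}$. On $[2^\ell,\infty)$ we have $w(s)=u+sv$, where $v=2^{-\ell}(w(2^{\ell+1})-w(2^\ell))$. There $\nA{w(s)}/s=\nA{v+u/s}$ is a convex function of $1/s$, and it tends to $\nA v$ as $s\to\infty$. Hence
\[
\sup_{m\in\mathbb Z}2^{-m}\nA{w(2^m)}=\max\Big\{\nA v,\ \max_{|m|\le\ell}2^{-m}\nA{w(2^m)}\Big\}.
\]
Taking the maximum over $i$ and $\sigma$ gives $\beta(\A,\q)$ after $4n(\ell+1)+1$ solver calls. The approximation factor is that of Theorem \ref{th:main}.

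For the LCP$(M,q)$, the solution of (\ref{eq:shift}) is $se_i+x'$, where $x'$ solves LCP$(M,\,q+s(M-I)e_i)$. So each call is covered by \cite{KMNY}. The last assertion follows from Lemma \ref{le:gamma}(ii) with $\chi=0$. \done

No other method can improve the factor $12\gamma+6$ by more than an absolute constant, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:opt}
Let $p=\infty$ and $k=2$, and fix an integer $\gamma\ge100$. Consider the rational problems that have the row $\mathcal W$-property and for which $\gamma$ is admissible. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\tau(\A,\q)$ within a factor $\gamma/100$ on these problems, even with solver calls.
\end{theorem}
\textbf{Proof.} H{\aa}stad \cite{Has} proved that, for every $\varepsilon>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than a fraction $7/8+\varepsilon$ of the clauses. We use the fraction $8/9$.

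Take such a formula with $m$ clauses. The unknown $x$ has two coordinates $u_i,v_i$ for each Boolean variable, two coordinates $c_l,d_l$ for each clause, and one more coordinate $g$. Let $L_{l1},L_{l2},L_{l3}$ be the literals of clause $l$, where the $i$th variable is read as $v_i$ and its negation as $-v_i$. Define a map $T$ by its components
\begin{align*}
T_{u_i}&=\max\{-v_i,-g\},& T_{v_i}&=\max\{-u_i,-g\},\\
T_{d_l}&=\max\{L_{l1},L_{l2}\},& T_{c_l}&=\max\{d_l,L_{l3}\},\\
T_g&=\max\Big\{0,\frac1m\sum_lc_l\Big\}.
\end{align*}
Then $T(x)=\max\{C_1x,C_2x\}$ with $\|C_1\|_\infty,\|C_2\|_\infty\le1$. Put $\theta=1-1/\gamma$ and
\begin{equation}\label{eq:inst}
\A=(I,\ I-\theta C_1,\ I-\theta C_2),\qquad \q=(e,0,0).
\end{equation}
Thus $r(x)=x-\max\{-e,\theta T(x)\}$ and $x^*=0$. By Lemma \ref{le:gamma}(iv), the row $\mathcal W$-property holds and $\gamma$ is admissible. Also $\|x\|_\infty\le\nA x\le2\|x\|_\infty$.

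Suppose that the formula is satisfiable. Let $v$ be a satisfying assignment with entries $\pm1$, and set $u=-v$, $d_l=\max\{L_{l1},L_{l2}\}$ and $c_l=g=1$. Then $T(x)=x$ and $\|x\|_\infty=1$. So $r(x)=x/\gamma$, and $\tau(\A,\q)\ge\gamma$.

Suppose next that every assignment violates at least $m/9$ clauses. Let $x$ be arbitrary, and put $t=\|r(x)\|_\infty$. Then
\begin{equation}\label{eq:gate}
-T(x)_--te\le x\le T(x)_++te.
\end{equation}
Since $T_{u_i},T_{v_i}\ge-|g|$, we have $u_i,v_i\ge-|g|-t$. Using (\ref{eq:gate}) three more times gives
\[
|u_i|,|v_i|\le|g|+2t,\qquad |d_l|\le|g|+3t,\qquad |c_l|\le|g|+4t.
\]
Declare the $i$th variable true when $v_i>0$. In a violated clause all three $L_{l1},L_{l2},L_{l3}$ are nonpositive, so $d_l\le t$ and $c_l\le2t$. The mean of the $c_l$ is therefore at most $\frac89|g|+4t$, and (\ref{eq:gate}) gives
\[
-t\le g\le\tfrac89|g|+5t.
\]
Hence $|g|\le45t$ and $\|x\|_\infty\le49t$. This shows that $\tau(\A,\q)\le98$.

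An approximation within the factor $\gamma/100$ is at least $\gamma$ in the first case and less than $\gamma$ in the second. It remains to see that solver calls for (\ref{eq:inst}) can be answered in polynomial time. The solution for a source term $\q'$ is the fixed point of
\[
x\mapsto\max\{-q'_0,\ \theta C_1x-q'_1,\ \theta C_2x-q'_2\},
\]
which is a $\theta$-contraction in the $\infty$-norm. This solution also solves a linear system whose matrix is a representative, so it is rational of polynomial length. Polynomially many iterations approximate it closely enough to recover it exactly by continued fractions \cite[Chapter 6]{Sch}. \done

\section{Numerical examples}

The following examples can be checked by hand.

\medskip
\textbf{Example 4.1} \cite[Example 4.3]{WW} Let
\[
A_0=\begin{bmatrix}1&1\\-1&1\end{bmatrix},\quad
A_1=\begin{bmatrix}1&0\\-2&1\end{bmatrix},\quad
A_2=\begin{bmatrix}4&1\\0&1\end{bmatrix},\quad
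A_3=\begin{bmatrix}2&0\\-3&1\end{bmatrix}.
\]
For the box $[-e,e]$, the solutions of (\ref{eq:zy}) with $y=(1,1)^T$ and $y=(1,-1)^T$ are $(1,4)^T$ and $(2,-1)^T$. With the $\infty$-norm on both sides, Proposition \ref{pr:eq} gives $\kappa(\A)=\alpha(\A)=4$, in agreement with \cite{WW}.

\medskip
\textbf{Example 4.2} Let $p=\infty$ and $0\le\theta\le1$, and consider the LCP with
\[
M=\frac12\begin{bmatrix}1&\theta\\ \theta&1\end{bmatrix},\qquad q=\begin{bmatrix}-1\\0\end{bmatrix},\qquad x^*=\begin{bmatrix}2\\0\end{bmatrix}.
\]
Here $\nA\cdot=\|\cdot\|_\infty$. Since $\pi_1+\pi_2\ge0$, the value $\gamma=1$ is admissible.

Let $r(x)=se_1$. The second equation is equivalent to $x_2=\theta(x_1)_-$. If $x_1\ge0$, the first equation gives $x_1-2=2s$. If $x_1<0$, it gives $s\le-1$ and $s\le x_1$. In both cases $\|x-x^*\|_\infty\le3|s|$.

Let $r(x)=se_2$. The first equation is equivalent to $x_1=(2-\theta x_2)_+$. The second gives $s\ge x_2/2$ if $x_2\ge0$, and $s\le x_2$ if $x_2<0$. So $\|x-x^*\|_\infty\le2|s|$.

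In each case the remaining scalar equation is solvable by the intermediate value theorem. Thus $\beta\le3$, and Theorem \ref{th:main} yields
\[
\|x-x^*\|_\infty\le54\,\|r(x)\|_\infty\quad\mbox{for all }x\mbox{ and all }\theta\in[0,1].
\]
In contrast, the constants of \cite{CX,ZCX,WW} are at least $\|M^{-1}\|_\infty=2/(1-\theta)$. For $\theta=1$ the row $\mathcal W$-property fails, and those bounds do not apply.

\medskip
\textbf{Example 4.3} This example shows, for every $p$ and without any complexity assumption, that the factor in (\ref{eq:intro}) must grow linearly in $\gamma$. Let $\gamma>1$ and $x=(u_1,u_2,v_1,v_2)^T$. Define $\A$ and $\q$ by (\ref{eq:inst}) with $\theta=1-1/\gamma$ and
\[
T_{u_i}=\max\{-v_1,-v_2\},\qquad T_{v_i}=\max\{-u_i,0\},\qquad i=1,2.
\]
Again $\gamma$ is admissible and $x^*=0$. The point $x=(-1,-1,1,1)^T$ has $r(x)=x/\gamma$, so $\tau\ge\gamma/4$.

Now shift one equation by $s$. By symmetry we may take it to be that of $u_1$ or $v_1$. Then $v_2=\theta(u_2)_-$ and $u_2\ge-\theta v_2$, which force $v_2=0$. Shifting the equation of $v_1$ gives $x=(\theta s_-,\theta s_-,s,0)^T$, and shifting that of $u_1$ gives $x=(s,0,\theta s_-,0)^T$. Hence $\beta\le2$ and $\tau/\beta\ge\gamma/8$.

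\section{Conclusion}

The constants of Wu and Wang and of Zhang, Chen and Xiu coincide, and they are optimal among the constants that ignore the source term. For a given source term, shifting one equation at a time determines the best constant within a factor $12\gamma+6$, under a hypothesis weaker than the row $\mathcal W$-property. The order of this factor is optimal for our bound. For $p=\infty$ it is also optimal among all polynomial-time methods with solver calls, unless $\mathrm P=\mathrm{NP}$.

Two limitations remain. First, a numerical bound requires an admissible $\gamma$. Lemma \ref{le:gamma} supplies one for several classes, but the closely related handicap is NP-hard to compute in general \cite{MVV}. Second, for $k\ge2$ we have bounded the number of solver calls and not the time that they take. We also do not know whether Theorem \ref{th:opt} holds for $k=1$.

\begin{thebibliography}{99}
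\bibitem{CX} X. Chen, S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, Math. Program. 106 (2006) 513--525.
\bibitem{CD} R.W. Cottle, G.B. Dantzig, A generalization of the linear complementarity problem, J. Combin. Theory 8 (1970) 79--90.
\bibitem{DG} J.-P. Dussault, J.Ch. Gilbert, Exact computation of an error bound for a generalized linear complementarity problem with unique solution, preprint hal-03389023, 2021.
\bibitem{GJ} M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979.
\bibitem{GS} M.S. Gowda, R. Sznajder, The generalized order linear complementarity problem, SIAM J. Matrix Anal. Appl. 15 (1994) 779--795.
\bibitem{Has} J. H{\aa}stad, Some optimal inapproximability results, J. ACM 48 (2001) 798--859.
\bibitem{KMNY} M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci. 538, Springer, 1991.
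\bibitem{LW} C.-X. Li, S.-L. Wu, The extended horizontal linear complementarity problem: iterative methods and error analysis, arXiv:2509.14491.
\bibitem{LLY} X. Li, K. Liu, K. You, APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs, arXiv:2606.03862.
\bibitem{MVV} H. Ma, L.A. V\'egh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.
\bibitem{MP} R. Mathias, J.-S. Pang, Error bounds for the linear complementarity problem with a P-matrix, Linear Algebra Appl. 132 (1990) 123--136.
\bibitem{Rock} R.T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969) 397--407.
\bibitem{Rohn} J. Rohn, Systems of linear interval equations, Linear Algebra Appl. 126 (1989) 39--78.
\bibitem{Sch} A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
\bibitem{SG} R. Sznajder, M.S. Gowda, Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems, Linear Algebra Appl. 223/224 (1995) 695--715.
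\bibitem{WLW} S. Wu, W. Li, H. Wang, The perturbation bound of the extended vertical linear complementarity problem, arXiv:2210.01268.
\bibitem{WW} S. Wu, H. Wang, New error bounds for the extended vertical LCP, arXiv:2202.13036.
\bibitem{ZH} M. Zamani, M. Hlad\'{\i}k, Error bounds and a condition number for the absolute value equations, arXiv:1912.12904.
\bibitem{ZCX} C. Zhang, X. Chen, N. Xiu, Global error bounds for the extended vertical LCP, Comput. Optim. Appl. 42 (2009) 335--352.
\end{thebibliography}

\end{document}
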